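# Similar on Average Is Not Enough: Tight Limits on Optimization with Random Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodworth, Mishchenko and Bach showed that a proxy differing from a convex objective by a $\delta$-smooth function removes the objective's smoothness $H$ from the convergence rate. We show that no algorithm keeps this property when the proxy is random and the similarity holds in mean square. With $K$ gradients of the objective and a fixed number $M$ of independent proxies, the minimax error is of order $\delta B^2(H/(\delta K^2))^{3^{-M}}$, where $B$ bounds the initial distance and $H\ge\delta K^2$. In particular, about $\log_3\ln(H/(\delta K^2))$ random proxies are needed to match one step with a uniformly similar proxy. The lower bound holds for quadratics, unbiased convex proxies and all randomized algorithms. It is attained for every smooth convex objective by cubing the regularization parameter at each step.

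## 1 Introduction

A cheap substitute for an expensive loss is often the outcome of a random process. It may be the loss of a randomly selected client, a simulator with randomized parameters, or a synthetic dataset. For such a proxy, the natural guarantee is that it is likely to be accurate at any points chosen in advance.

An optimizer, however, chooses its points after seeing the proxy, and may be led to the places where that proxy is wrong. We determine how much this costs.

### 1.1 The problem

Let $L$ be convex and $H$-smooth, with a minimizer within distance $B$ of the initialization. Given a proxy $\hat L$ and a stochastic gradient $g_k$ of $L$ at $w_k$, the ProxyProx method of Woodworth et al. (2023) computes

$$w_{k+1}=\arg\min_w\Big\{\langle g_k,w\rangle+D_{\hat L}(w;w_k)+\frac\lambda2\|w-w_k\|^2\Big\},\tag{1}$$

where $D_{\hat L}(w;v)=\hat L(w)-\hat L(v)-\langle\nabla\hat L(v),w-v\rangle$. Suppose $h=L-\hat L$ is $\delta$-smooth, which we call *uniform similarity*. They show that $K$ gradients of variance $\sigma^2$ then give error $O(\delta B^2/K+\sigma B/\sqrt K)$. The appeal of this bound is that $H$ is absent.

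We ask what remains when $\hat L$ is random and

$$\mathbb E\|\nabla h(u)-\nabla h(v)\|^2\le\delta^2\|u-v\|^2\qquad\text{for all fixed }u,v.\tag{2}$$

The algorithm receives $M$ independent proxies and may do unlimited computation with them.

### 1.2 Our contributions

Write

$$\bar H=\frac H{K^2},\qquad \Psi_M(x,y)=\min\big\{y,\ x^{1-3^{-M}}y^{3^{-M}}\big\}.$$

In Section 2.2 we prove that, for $M\le K$, every algorithm has worst-case error $\Omega(B^2\Psi_M(\delta/M^2,\bar H))$. This is unbounded in $H$, even with exact gradients and a new proxy at every iteration. Replacing the second moment in (2) by any higher moment does not help.

In Section 2.3 we match the bound up to constants for each fixed $M$, including the effect of gradient noise. When $\bar H\ge\delta$, the optimization error is of order $\delta^{2/3}\bar H^{1/3}B^2$ with one proxy and $\delta^{8/9}\bar H^{1/9}B^2$ with two. With exact gradients, the bound is tight up to logarithmic factors for all $M\le K/4$.

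### 1.3 Background and related work

Under uniform similarity, the optimal deterministic complexity is independent of $H$ (Arjevani and Shamir, 2015; Kovalev et al., 2022). For sampled proxies, Hendrikx et al. (2020) point out that concentration at a fixed point justifies only the first step, since later iterates depend on the sample. They therefore prove uniform concentration for linear models. Our lower bound shows that, without such structure, this dependence limits every algorithm.

Condition (2) is the average second-order similarity used in federated optimization. The closest works are Khaled and Jin (2023), who obtain $H$-free bounds on the *distance* to the minimizer, and Lin et al. (2023), who prove nearly matching upper and lower bounds for finite sums. The latter bounds grow with the number of clients and do not involve $H$. We treat proxies and objective gradients as separate resources, and we measure function values. To our knowledge, neither the necessity of $H$ under (2) nor the exponent $3^{-M}$ was known.

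Several tools are borrowed. Polynomial lower bounds for quadratics go back to Nemirovski (1992), and our random rotation argument is in the spirit of the block Krylov reduction of Chewi et al. (2023). Lemma A.1 is a finite analogue of Stieltjes' signed measures with vanishing moments, built with the Fejér kernel. Increasing regularization appears in Allen-Zhu (2018), and doubly exponential schedules in Song et al. (2020). Novoselov et al. (2026) use a fresh proximal step to pass from a Moreau envelope to the objective under per-sample smoothness. Lemma B.2 is the standard acceleration argument (Güler, 1992; Lan, 2012).

## 2 The lower bound and a matching algorithm

### 2.1 Setting and notation

The objective $L:\mathbb R^d\to\mathbb R$ is convex and $H$-smooth. Its minimum $L^*$ is attained at a point $w^*$ with $\|w^*\|\le B$, and $w_0=0$. The parameters $H,\delta,B>0$ and $\sigma\ge0$ are known.

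**Assumption 2.1.** The proxies are i.i.d., convex and differentiable, and they satisfy (2).

**Assumption 2.2.** A query at $w$ returns a vector with mean $\nabla L(w)$ and variance at most $\sigma^2$. It uses fresh randomness, independent of the proxies.

An algorithm is any measurable, possibly randomized, rule that sees $M$ proxies in full, makes $K$ adaptive queries, and outputs $\hat w$. Let $\mathcal E(K,M)$ be the minimax value of $\mathbb EL(\hat w)-L^*$, with the supremum also taken over the dimension.

The Moreau envelope of $L$ is

$$L_\lambda(w)=\min_u\Big\{L(u)+\frac\lambda2\|u-w\|^2\Big\}.$$

It is convex and has the same minimizers and minimum value as $L$. Note also that $\Psi_M$ is nondecreasing in both arguments and homogeneous of degree one.

### 2.2 The lower bound and proof sketch

**Theorem 2.3.** *Let $1\le M\le K$ and $c=5\cdot10^{-7}$. There is a dimension $d$ such that, for every algorithm, some instance with exact gradients has*

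$$\mathbb EL(\hat w)-L^*\ \ge\ cB^2\,\Psi_M\Big(\frac{\delta}{M^2},\frac H{K^2}\Big).$$

*In this instance $L$ is a strongly convex quadratic, every proxy is a convex quadratic, and $\mathbb E\hat L=L$.*

For $M>K$, the theorem applies with $K$ replaced by $M$. The dimension is polynomial in $K$, $H/\delta$ and $\delta/H$ for fixed $M$. The proof is in Appendix A and has three parts.

*Blind spots.* Each proxy has a label $z$ from a large set. The variable has one block $x_S$ for each set $S$ of at most $M$ labels, and the true Hessian $A$ has curvature at least $\Lambda_{|S|}$ on that block. Proxy $z$ omits the true curvature on all blocks containing $z$. It also couples $x_S$ to $x_{S\cup\{z\}}$ with strength $\delta/2$. A fixed vector has little mass on the blocks containing a random label, so (2) holds.

*An unreachable direction.* The curvatures form a random walk in $|S|$. Under a suitable signed reweighting, every increment looks like zero to polynomials of degree at most $K+1$. This gives a vector $\omega$ that is correlated with the minimizer but orthogonal to everything obtained by applying $A$ at most $K$ times to the initial gradient and the proxy Hessians' ranges. A random rotation extends this restriction to arbitrary algorithms.

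*Balancing the levels.* The error is at least of order $B^2/\langle\omega,A^{-1}\omega\rangle$. With $\tau\approx\delta/M^2$, level $k$ contributes to the denominator at most a constant times

$$3^{-k}\,\frac1{\Lambda_k}\prod_{j<k}\frac{\Lambda_j^2}{\tau^2}.$$

The choice $\Lambda_{k+1}=\Lambda_k^3/\tau^2$ makes this $3^{-k}/\Lambda_0$, so the error is of order at least $\Lambda_0B^2$. Smoothness permits $\Lambda_M\approx\bar H$, and undoing the $M$ cubes gives the theorem.

### 2.3 Matching the bound

The same cubic recursion gives an algorithm.

> **Algorithm 1** (input $\lambda_0>0$)
>
> 1. For $j=0,\dots,M-1$:
>    - average $\lceil2^{-j}K/8\rceil$ stochastic gradients at $w_j$;
>    - take step (1) with parameter $\lambda_j$ and an unused proxy;
>    - set $\lambda_{j+1}=\lambda_j^3/(2\delta^2)$.
> 2. From $w_M$, run $\lceil K/2\rceil$ steps of accelerated SGD on $L$, tuned as in Appendix B.

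Without noise, a step ensures $\mathbb EL_{\lambda_{j+1}}(w_{j+1})\le\mathbb EL_{\lambda_j}(w_j)$. The objective itself may increase, but the guarantee moves to an envelope closer to $L$. Once $\lambda_j$ reaches the order of $\bar H$, true gradients close the remaining gap.

**Theorem 2.4.** *If $K\ge4M$, then*

$$\mathcal E(K,M)\le4B^2\,\Psi_M(\delta,\bar H)+\frac{6\sigma B}{\sqrt K}.$$

*Algorithm 1 attains this when $\bar H\ge\delta$, and accelerated SGD attains it otherwise.*

Additional proxies can be spent on accelerating the first stage. This shows that the factor $M^{-2}$ in Theorem 2.3 is also nearly sharp.

**Proposition 2.5.** *Let $\sigma=0$ and $M_0=\lceil\log_3\log_2(2+32\bar H/\delta)\rceil$. If $2M_0\le M\le K/4$, then*

$$\mathcal E(K,M)\le 44\,\lceil\log_4(M+4)\rceil^2\,\frac{\delta B^2}{M^2}.$$

**Corollary 2.6.**

*(a) For fixed $M$, all $K\ge4M$ and all $\sigma\le HB\sqrt K$,*

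$$\mathcal E(K,M)=\Theta\Big(B^2\Psi_M(\delta,\bar H)+\frac{\sigma B}{\sqrt K}\Big).$$

*(b) For $\sigma=0$ and all $M\le K/4$, Theorem 2.3 is tight within a factor $O(M_0^2+\log^2M)$.*

*(c) Let $\sigma=0$ and $\kappa=\bar H/\delta\to\infty$, with $K\ge4\lceil\log_3\ln\kappa\rceil$. The least $M\ge1$ for which $\mathcal E(K,M)\le11\delta B^2$ is $(1+o(1))\log_3\ln\kappa$.*

Under uniform similarity, one proxy and one gradient already give the accuracy in (c).

### 2.4 Comparison against directly optimizing $L$

Accelerated gradient descent reaches error $\varepsilon$ with $O(\sqrt{HB^2/\varepsilon})$ exact gradients. For fixed $M$, Corollary 2.6 shows that the optimal number with proxies is, up to additive and multiplicative constants depending on $M$,

$$\sqrt{\frac{HB^2}{\varepsilon}}\cdot\min\Big\{1,\frac{\delta B^2}{\varepsilon}\Big\}^{(3^M-1)/2}.$$

Random proxies therefore give large savings when $\varepsilon\gg\delta B^2$. When $\varepsilon<c\delta B^2/M^2$ and $M\le K$, they save at most a constant factor in the worst case. A uniformly similar proxy helps at every accuracy.

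## 3 Applications

**Federated optimization.** The hard instance has $\mathbb E\hat L=L$. It therefore applies to a server that knows the losses of $M$ random clients and collects $K$ gradients of the population loss. Bounds on function value under (2) must depend on some further quantity, such as smoothness or population size.

**Validating a simulator.** One might test a proxy by checking the similarity inequality at pairs of points chosen independently of it. Our hard instance can be made to pass any fixed number of such tests with probability arbitrarily close to one (see the remark after Lemma A.2). These tests cannot certify an $H$-free rate.

## 4 Open problems and future directions

With noisy gradients and growing $M$, our bounds can differ by a factor of order $M^2$. We also do not determine the rate when proxies outnumber gradients, or in low dimension. Finally, it would be useful to find a checkable condition between (2) and uniform similarity that still removes $H$.

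## A Proof of Theorem 2.3

We first construct the increments of the random walk. Write $\|\xi\|_s=(\mathbb E|\xi|^s)^{1/s}$.

**Lemma A.1.** *Let $1\le M\le K$. There are a finitely supported random variable $\xi\in[1,100K^2]$ and a function $\rho$ with $|\rho|\le4$ such that*

$$\mathbb E[\rho(\xi)f(\xi)]=f(0)\quad\text{for every polynomial $f$ of degree at most }K+1,\tag{3}$$

*and $\|\xi\|_s\le200sM$ for $1\le s\le2M$.*

*Proof.* Let $R=10K$ and $Q(t)=T_R\big(\frac{R^2+1-2t}{R^2-1}\big)$, where $T_R$ is the Chebyshev polynomial. There are points $1=t_0<\dots<t_R=R^2$ with $Q(t_i)=(-1)^i$. Lagrange interpolation gives $f(0)=\sum_ic_if(t_i)$ whenever $\deg f\le R$. Here $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$ has sign $(-1)^i$, so

$$\sum_i|c_i|=Q(0)=\cosh\Big(R\ln\frac{R+1}{R-1}\Big)\le\cosh(2.01)\le4.$$

Next we damp the large nodes. Let $k=\lceil K/M\rceil$ and define a polynomial $\phi$ of degree $2k-1$ by

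$$\phi(\sin^2\theta)=\frac{\sin^2(2k\theta)}{4k^2\sin^2\theta}=\cos^2(k\theta)\,\frac{\sin^2(k\theta)}{k^2\sin^2\theta}.$$

Then $\phi(0)=1$. At $x=\sin^2\theta$ we have $\phi(x)\le\cos^2(k\theta)$ and $k^2x\phi(x)\le\sin^2(k\theta)$. Adding these shows that $0\le\phi(x)\le(1+k^2x)^{-1}$ on $[0,1]$.

Put $\psi(t)=\phi(t/R^2)^{2M}$, which has degree at most $4kM\le8K$, and let $\nu_i=c_i\psi(t_i)$. If $\deg f\le K+1$, then $\deg(f\psi)\le R$, so $\sum_i\nu_if(t_i)=f(0)$. In particular, $V=\sum_i|\nu_i|$ lies in $[1,4]$. Let $\xi=t_i$ with probability $|\nu_i|/V$, and set $\rho(t_i)=V\operatorname{sign}\nu_i$. This gives (3).

For $t\in[0,R^2]$ and $1\le s\le2M$, Bernoulli's inequality yields

$$\psi(t)\le\Big(1+\frac t{100M^2}\Big)^{-2M}\le\Big(1+\frac t{50sM}\Big)^{-s}.$$

Thus $t^s\psi(t)\le(50sM)^s$, and $\mathbb E\xi^s\le4(50sM)^s$. ∎

**The objective.** Define

$$\tau=\min\Big\{\frac\delta{10^4M^2},\frac{\bar H}{100}\Big\},\qquad r=\Big(\frac{\bar H}{100\tau}\Big)^{3^{-M}}\ge1,\qquad\Lambda_k=\tau r^{3^k}\quad(0\le k\le M).$$

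Then $\Lambda_M=\bar H/100$ and

$$\Lambda_0\ge10^{-4}\,\Psi_M(\delta/M^2,\bar H).\tag{4}$$

Let $\xi_0,\dots,\xi_M$ be independent copies of $\xi$. With $\Lambda_{-1}=0$, put

$$a_k=\sum_{j=0}^k(\Lambda_j-\Lambda_{j-1})\xi_j.$$

We have $\Lambda_k\le a_k\le H$. By Minkowski's inequality, $\|a_k\|_s\le200sM\Lambda_k$ for $1\le s\le2M$. These random variables serve only to index coordinates.

Let $\Gamma=H+\delta/2+\delta^2/(4\Lambda_0)$, and choose an integer $n$ with

$$4M\Gamma\sqrt{M/n}\le\min\{\delta,\Lambda_0\}.\tag{5}$$

Let $\mathcal X$ consist of the families $x=(x_S)$ indexed by $S\subseteq[n]$ with $|S|\le M$, where $x_S$ is a real function of $(\xi_0,\dots,\xi_{|S|})$. With $\langle x,y\rangle=\sum_S\mathbb E[x_Sy_S]$, this is a Euclidean space of finite dimension $D$. Define

$$(Ax)_S=a_{|S|}x_S,\qquad x^*_\emptyset\equiv B,\qquad x^*_S=0\quad(S\ne\emptyset).$$

Then $\Lambda_0I\preceq A\preceq HI$ and $\|x^*\|=B$.

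**The proxies.** For $z\in[n]$, let $\Pi_z$ be the projection onto the blocks $S\ni z$. Define $J_z$ by

$$(J_zx)_S=\mathbb E\big[x_{S\cup\{z\}}\mid\xi_0,\dots,\xi_{|S|}\big]\quad\text{if }z\notin S\text{ and }|S|<M,$$

and $(J_zx)_S=0$ otherwise. Then $\|J_z\|\le1$ and $J_z=(I-\Pi_z)J_z\Pi_z$. Set

$$Y_z=I-\Pi_z-\tfrac\delta2A^{-1}J_z,\qquad P_z=Y_z^\top AY_z.$$

One more matrix makes the family unbiased. With $\bar P=\frac1n\sum_{z=1}^nP_z$, let

$$P_0=A+(2M-1)(A-\bar P).$$

A random label equals $0$ with probability $1/(2M)$ and is otherwise uniform on $[n]$.

**Lemma A.2.** *Every $P_z$ is positive semidefinite, $\mathbb E_zP_z=A$, and $\mathbb E_z(P_z-A)^2\preceq\delta^2I$.*

*Proof.* The identity for the mean is immediate, as is $P_z\succeq0$ for $z\in[n]$. For such $z$, expanding and using that $A$ commutes with $\Pi_z$ gives

$$P_z-A=-\tfrac\delta2J_z^\top+\Big(-A-\tfrac\delta2J_z+\tfrac{\delta^2}4J_z^\top A^{-1}J_z\Big)\Pi_z.$$

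The operator in parentheses has norm at most $\Gamma$. Hence, for a unit vector $x$,

$$\|(P_z-A)x\|\le\tfrac\delta2+\Gamma\|\Pi_zx\|,\qquad|\langle x,(P_z-A)x\rangle|\le2\Gamma\|\Pi_zx\|,\tag{6}$$

where the second bound uses $J_z=J_z\Pi_z$.

Each block contains at most $M$ labels, so $\frac1n\sum_z\|\Pi_zx\|^2\le M/n$. By (5) and (6), the root mean square of $\|(P_z-A)x\|$ over $z\in[n]$ is at most $\delta$. Also $\|\bar P-A\|\le2\Gamma\sqrt{M/n}$, which gives $\|P_0-A\|\le\min\{\delta,\Lambda_0\}$. Thus $P_0\succeq0$, and the mean-square bound holds for the full label distribution. ∎

*Remark.* The constant $\Gamma$ does not depend on $n$. By (6) and Markov's inequality, for fixed $x$ the bound $\|(P_z-A)x\|\le\delta\|x\|$ fails with probability at most $4\Gamma^2M/(\delta^2n)$. For unit $x$ and $p\ge2$, the $L^p$ norm of $\|(P_z-A)x\|$ over $z\in[n]$ is at most $\delta/2+\Gamma(M/n)^{1/p}$. Increasing $n$ therefore gives an arbitrarily small failure probability, or (2) with any finite moment. These estimates survive tensoring with an identity, and the remaining bounds do not depend on $n$.

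For $Z\subseteq[n]$ with $|Z|\le M$, define

$$\mathcal K_0=\operatorname{span}(Ax^*)+\sum_{z\in Z}\operatorname{range}P_z,\qquad\mathcal K_t=\sum_{i=0}^tA^i\mathcal K_0.$$

**Lemma A.3.** *There is $\omega\perp\mathcal K_K$ with $\langle\omega,x^*\rangle=B$ and $\langle\omega,A^{-1}\omega\rangle\le24/\Lambda_0$.*

*Proof.* Let $\omega_S=0$ if $S\not\subseteq Z$. For $S\subseteq Z$ with $|S|=k$, let

$$\omega_S=\prod_{j=0}^{k}\rho(\xi_j)\ \prod_{j=0}^{k-1}\frac{2a_j}\delta.$$

By (3), $\langle\omega,A^tx^*\rangle=B\,\mathbb E[\rho(\xi_0)(\Lambda_0\xi_0)^t]$ equals $B$ for $t=0$ and vanishes for $1\le t\le K+1$.

Fix $z\in Z$ and $0\le t\le K$. We claim that $Y_zA^t\omega=0$. By the definitions, only blocks $S\subseteq Z\setminus\{z\}$ could be nonzero. On such a block $k=|S|<M$. Since $a_{k+1}=a_k+(\Lambda_{k+1}-\Lambda_k)\xi_{k+1}$, identity (3) gives

$$(J_zA^t\omega)_S=\omega_S\,\frac{2a_k}\delta\,\mathbb E\big[\rho(\xi_{k+1})a_{k+1}^t\mid\xi_0,\dots,\xi_k\big]=\frac2\delta\,a_k^{t+1}\omega_S.$$

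Therefore $(Y_zA^t\omega)_S=a_k^t\omega_S-a_k^t\omega_S=0$. It follows that $P_zA^t\omega=0$, and hence $\omega\perp\mathcal K_K$.

For $1\le k\le M$, Hölder's inequality gives

$$\mathbb E\prod_{j<k}a_j^2\le\prod_{j<k}\|a_j\|_{2k}^2\le(400kM)^{2k}\prod_{j<k}\Lambda_j^2.$$

There are at most $\binom Mk$ nonzero blocks at level $k$, and $\binom Mkk^{2k}\le(eM^2)^k$. Their contribution to $\langle\omega,A^{-1}\omega\rangle$ is thus at most

$$\frac{16}{\Lambda_k}\Big(\frac{64e\cdot400^2M^4}{\delta^2}\Big)^k\prod_{j<k}\Lambda_j^2\ \le\ \frac{16\cdot3^{-k}}{\Lambda_k}\prod_{j<k}\frac{\Lambda_j^2}{\tau^2}\ =\ \frac{16\cdot3^{-k}}{\Lambda_0}.$$

The inequality uses $64e\cdot400^2\le10^8/3$, and the equality uses $2\sum_{j<k}3^j=3^k-1$. Level zero contributes at most $16/\Lambda_0$. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 2.3.* Let $m=2D(K+1)$ and $d=Dm$. Identify $\mathbb R^d$ with $\mathcal X\otimes\mathbb R^m$, the space of $D\times m$ matrices, on which $A$ and $P_z$ act from the left. Fix a unit vector $v\in\mathbb R^m$ and put $X^*=x^*v^\top$. For an orthogonal map $U$ of $\mathbb R^d$, define

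$$L(w)=\tfrac12\langle Uw,AUw\rangle-\langle AX^*,Uw\rangle,\qquad\hat L_z(w)=\tfrac12\langle Uw,P_zUw\rangle-\langle AX^*,Uw\rangle.$$

By Lemma A.2 this instance has all the stated properties. Its minimizer is $U^\top X^*$.

Draw $U$ from Haar measure. With probability at least $1/2$, none of the $M$ labels is $0$. Condition on such labels, let $Z$ be the set they form, and condition on the algorithm's random seed.

We reveal $U$ gradually. Start by revealing $U^\top$ on $F=\mathcal K_0\otimes\mathbb R^m$, which determines all the observed proxies. By invariance of Haar measure, $U$ conditionally maps $(U^\top F)^\perp$ onto $F^\perp$ by a uniformly random isometry. This remains true whenever we reveal $Uq$ or $U^\top q$ for an already determined vector $q$ and enlarge $F$ accordingly.

The query $q_t$ is determined by what has been revealed. The component of $Uq_t$ in $F^\perp$ has known length and uniform direction. We generate that direction by projecting a fresh standard Gaussian matrix $G_t$ onto $F^\perp$, so that

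$$Uq_t\in F+\operatorname{span}(G_t).$$

We then reveal $U^\top(AUq_t)$, which determines $\nabla L(q_t)$, and add $Uq_t$ and $AUq_t$ to $F$. Finally, we reveal $U\hat w$ using one more Gaussian matrix $G_{K+1}$.

Let $\mathcal G\subseteq\mathbb R^m$ be the span of the rows of $G_1,\dots,G_{K+1}$. Left multiplication by $A$ preserves $\mathcal X\otimes\mathcal G$. By induction, after $t$ queries,

$$F\subseteq\mathcal K_t\otimes\mathbb R^m+\mathcal X\otimes\mathcal G.$$

In particular, $U\hat w\in\mathcal K_K\otimes\mathbb R^m+\mathcal X\otimes\mathcal G$.

Let $v'$ be the projection of $v$ onto $\mathcal G^\perp$, and put $\Omega=\omega v'^\top$. By Lemma A.3,

$$\langle\Omega,X^*-U\hat w\rangle=B\|v'\|^2,\qquad\langle\Omega,A^{-1}\Omega\rangle\le24\|v'\|^2/\Lambda_0.$$

Cauchy–Schwarz now gives

$$L(\hat w)-L^*=\tfrac12\langle X^*-U\hat w,A(X^*-U\hat w)\rangle\ge\frac{\Lambda_0B^2\|v'\|^2}{48}.$$

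The subspace $\mathcal G$ is uniformly distributed with dimension $m/2$, so $\mathbb E\|v'\|^2=1/2$. After removing the conditioning, the expected error is at least $\Lambda_0B^2/192$. Some fixed $U$ attains at least this average, and (4) finishes the proof. ∎

## B Proof of Theorem 2.4

**Lemma B.1.** *Fix $v,y,\zeta\in\mathbb R^d$ and $\lambda>0$, and draw a fresh proxy. Let*

$$w^+=\arg\min_w\Big\{\langle\nabla L(v)+\zeta,w\rangle+D_{\hat L}(w;v)+\tfrac\lambda2\|w-y\|^2\Big\},$$

$$p=\arg\min_w\Big\{L(w)+\langle\zeta,w\rangle+\tfrac\lambda2\|w-y\|^2\Big\}.$$

*Then*

$$\mathbb E\|w^+-p\|^2\le\frac{\delta^2}{\lambda^2}\|v-p\|^2.\tag{7}$$

*Suppose further that $v=y$ and that $\zeta$ is random, independent of the proxy, with mean zero and variance at most $s^2$. Then, for $\lambda^+=\lambda^3/(2\delta^2)$,*

$$\mathbb EL_{\lambda^+}(w^+)\le L_\lambda(y)+s^2/\lambda.\tag{8}$$

*Proof.* The objective defining $w^+$ is $\lambda$-strongly convex. By the optimality condition for $p$, its gradient at $p$ is $\nabla h(v)-\nabla h(p)$. Hence $\|w^+-p\|\le\|\nabla h(v)-\nabla h(p)\|/\lambda$. Neither $v$ nor $p$ depends on the proxy, so (2) gives (7).

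For (8), let $u$ attain the minimum defining $L_\lambda(y)$. By the definition of $p$,

$$L(p)+\langle\zeta,p-y\rangle+\tfrac\lambda2\|p-y\|^2\le L_\lambda(y)+\langle\zeta,u-y\rangle.$$

The last inner product has mean zero. Applying Young's inequality to the first one gives

$$\mathbb E\big[L(p)+\tfrac\lambda4\|p-y\|^2\big]\le L_\lambda(y)+s^2/\lambda.$$

Finally, $L_{\lambda^+}(w^+)\le L(p)+\frac{\lambda^+}2\|w^+-p\|^2$. By (7), the last term has expectation at most $\frac\lambda4\mathbb E\|p-y\|^2$. ∎

**Lemma B.2.** *Let $f$ be convex. Suppose a randomized step $y\mapsto x$ satisfies, for all $y$ and $u$,*

$$\mathbb E\Big[f(x)+\frac{\gamma\beta}2\|x-u\|^2\Big]\le f(u)+\frac\beta2\|y-u\|^2+\epsilon,\tag{9}$$

*where $\beta>0$ and $\epsilon\ge0$. Then $N$ steps with Nesterov extrapolation, started at $x_0$, produce $x_N$ with the following guarantees.*

*(i) If $\gamma=1$, then for every $u$,*

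$$\mathbb Ef(x_N)\le f(u)+\frac{2\beta\|x_0-u\|^2}{(N+1)^2}+N\epsilon.$$

*(ii) If $\gamma=N/(N+1)$, $\epsilon=0$ and $u$ minimizes $f$, then*

$$\mathbb Ef(x_N)\le f(u)+\frac{2e\beta\|x_0-u\|^2}{(N+1)^2}.$$

*Proof.* Let $\alpha_0=1$ and define $\alpha_t\in(0,1)$ by $(1-\alpha_t)/\alpha_t^2=1/\alpha_{t-1}^2$. This sequence decreases and satisfies $\alpha_t\le2/(t+2)$. Starting from $z_0=x_0$, apply the step at $y_t=(1-\alpha_t)x_t+\alpha_tz_t$ to get $x_{t+1}$, and set $z_{t+1}=z_t+(x_{t+1}-y_t)/\alpha_t$. Define

$$E_0=\tfrac\beta2\|x_0-u\|^2,\qquad E_t=\frac{f(x_t)-f(u)}{\alpha_{t-1}^2}+\tfrac\beta2\|z_t-u\|^2.$$

Use (9) at $u_t=(1-\alpha_t)x_t+\alpha_tu$, noting that $y_t-u_t=\alpha_t(z_t-u)$ and $x_{t+1}-u_t=\alpha_t(z_{t+1}-u)$.

In case (i), convexity gives $\mathbb EE_{t+1}\le\mathbb EE_t+\epsilon/\alpha_t^2$. In case (ii), it gives $\gamma\,\mathbb EE_{t+1}\le\mathbb EE_t$, because $f(x_{t+1})\ge f(u)$. Iterate and multiply by $\alpha_{N-1}^2$, using $\gamma^{-N}\le e$ in case (ii). ∎

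We apply the lemma to the SGD step $x=y-g/\beta$, where $g=\nabla L(y)+\zeta$ and $\beta\ge2H$. Smoothness and Young's inequality give

$$\begin{aligned}L(x)&\le L(y)+\langle g,x-y\rangle+\tfrac\beta2\|x-y\|^2+\|\zeta\|^2/\beta\\&=L(y)+\langle g,u-y\rangle+\tfrac\beta2\|u-y\|^2-\tfrac\beta2\|u-x\|^2+\|\zeta\|^2/\beta.\end{aligned}$$

Thus (9) holds with $f=L$, $\gamma=1$ and $\epsilon=\sigma^2/\beta$. For any $\lambda\ge8H/(N+1)^2$, take $\beta=\lambda(N+1)^2/4$ and minimize over $u$ in (i). This yields

$$\mathbb EL(x_N)\le L_\lambda(x_0)+\frac{4\sigma^2}{\lambda N}.\tag{10}$$

*Proof of Theorem 2.4.* Note that $L_\lambda(0)\le L^*+\lambda B^2/2$. If $\bar H<\delta$, the claim follows from (10) with $N=K$ and $\lambda=\max\{8\bar H,\,3\sigma/(B\sqrt K)\}$.

Otherwise, run Algorithm 1 with

$$\lambda_0=\max\Big\{5\delta(\bar H/\delta)^{3^{-M}},\ \frac{6\sigma}{B\sqrt K}\Big\}.$$

Its first stage uses at most $K/4+M\le K/2$ queries, so the total is at most $K$. The recursion gives

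$$\lambda_j=\sqrt2\,\delta\Big(\frac{\lambda_0}{\sqrt2\,\delta}\Big)^{3^j}.$$

Hence $\lambda_j\ge4^j\lambda_0$ and $\lambda_M\ge32\bar H$. Apply (8) at each step of the first stage, and then (10) with $\lambda=\lambda_M$, conditioning each time on the past. We obtain

$$\mathbb EL(\hat w)-L^*\le\frac{\lambda_0B^2}2+\sum_{j<M}\frac{8\cdot2^j\sigma^2}{K\lambda_j}+\frac{8\sigma^2}{K\lambda_M}\le\frac{\lambda_0B^2}2+\frac{18\sigma^2}{K\lambda_0}.$$

Substituting $\lambda_0$ gives the claim. ∎

## C Proof of Proposition 2.5

Let $\lambda=2\delta$ and $f=L_{2\lambda}$. Set $\ell=\lceil\log_4(M+4)\rceil$ and $N=\lfloor M/(2\ell)\rfloor$.

Given $y$, let $p$ minimize $L+\frac\lambda2\|\cdot-y\|^2$. Apply the update of Lemma B.1 $\ell$ times with fresh proxies. Keep the center $y$ fixed, and take as $v$ first $y$ and then each previous output. By (7), the result $x$ satisfies

$$\mathbb E\|x-p\|^2\le4^{-\ell}\|y-p\|^2\le\frac{\|y-p\|^2}{2N+4}.\tag{11}$$

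Since $\nabla L(p)=\lambda(y-p)$, taking the envelope of the tangent plane at $p$ gives

$$f(u)\ge L(p)+\lambda\langle y-p,u-p\rangle-\tfrac\lambda4\|y-p\|^2.$$

Equivalently,

$$L(p)+\tfrac\lambda4\|y-p\|^2+\tfrac\lambda2\|p-u\|^2\le f(u)+\tfrac\lambda2\|y-u\|^2.$$

We also have

$$f(x)\le L(p)+\lambda\|x-p\|^2,\qquad\tfrac N{N+1}\|x-u\|^2\le\|p-u\|^2+N\|x-p\|^2.$$

Together with (11), these prove (9) with $\beta=\lambda$, $\gamma=N/(N+1)$ and $\epsilon=0$. Lemma B.2(ii) then gives

$$\mathbb EL_{4\delta}(x_N)-L^*\le\frac{4e\delta B^2}{(N+1)^2}\le\frac{44\ell^2\delta B^2}{M^2}.$$

If $N=0$, this holds directly at $x_0=0$.

From $x_N$, take $M_0$ steps of the first stage of Algorithm 1 with $\lambda_0=4\delta$ and one exact gradient per step. Then $\lambda_{M_0}\ge\delta\,2^{3^{M_0}}\ge32\bar H$. By (8) and (10), a further $\lceil K/2\rceil$ accelerated gradient steps transfer the same bound to $L$. In total we use at most $M/2+M_0\le M$ proxies and $M+\lceil K/2\rceil\le K$ gradients. ∎

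## D Proof of Corollary 2.6

(a) Since $\Psi_M(\delta/M^2,\bar H)\ge M^{-2}\Psi_M(\delta,\bar H)$, Theorems 2.3 and 2.4 leave only the statistical lower bound, for which we use the usual two-point argument.

Take $L_\pm(w)=\frac\lambda2(w\mp B)^2$ with $\lambda=\sigma/(2B\sqrt K)\le H$. Both instances have the proxy $\frac\lambda2w^2$ and Gaussian gradient noise of variance $\sigma^2$. The KL divergence between the two transcripts is at most $2K\lambda^2B^2/\sigma^2=1/2$. By Pinsker's inequality, the output has the wrong sign (or is zero) with average probability at least $1/4$. The average error is therefore at least $\lambda B^2/8=\sigma B/(16\sqrt K)$.

(b) If $M<2M_0$, Theorems 2.3 and 2.4 differ by a factor $O(M_0^2)$. Otherwise, Theorem 2.4 and Proposition 2.5 bound the error by $O(\log^2M)\,B^2\min\{\bar H,\delta/M^2\}$. This minimum is at most $\Psi_M(\delta/M^2,\bar H)$.

(c) For $M=\lceil\log_3\ln\kappa\rceil$, Theorem 2.4 gives error at most $4e\delta B^2<11\delta B^2$. If a smaller $M$ suffices, Theorem 2.3 forces $cM^{-2}\kappa^{3^{-M}}\le11$. Hence

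$$M\ge\log_3\ln\kappa-\log_3\ln(11M^2/c)=(1-o(1))\log_3\ln\kappa.\qquad∎$$
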